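# An Exact Overlap Criterion for Alignment Algorithms with Mixed Dimensions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The alignment step of the LTSA method succeeds when the null space of its alignment matrix contains only affine functions of the global coordinates. Ye and Zhi proved that a recursive full overlap condition guarantees this for local point sets of mixed dimensions. We give a counting formula that bounds the nullity for generic samples from arbitrary affine subspaces, and equals the nullity when the subspaces are nested. In the nested case this gives a necessary and sufficient condition for recovery, testable in deterministic polynomial time, and extends Whiteley's picture theorem to mixed dimensions. If a full-dimensional region has two branches that are not nested, we show that deciding recovery is equivalent to Edmonds' symbolic determinant problem. We also determine the effect of spurious local coordinates for any number of point sets.

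## 1. INTRODUCTION

In manifold-based dimensionality reduction one observes points

$$x_j=f(\tau_j)\in\mathbb R^m,\qquad j=1,\dots,N,$$

where $f$ is an unknown local isometry, and seeks the parameters $\tau_j\in\mathbb R^d$. The Local Tangent Space Alignment (LTSA) method [15] computes coordinates on small overlapping subsets of the data and assembles them into an alignment matrix. The parameters are read from the null space of this matrix. It is therefore essential to know which patterns of overlap give the correct null space.

Ye, Zha and Li [12] proved that a condition called full overlap is sufficient, and bounds on the smallest nonzero eigenvalue were obtained in [9]. Ye and Zhi [13, Theorem 3.1] extended the sufficiency theorem to subsets of different dimensions, which arise when a manifold has lower-dimensional branches. Full overlap joins two sets at a time. It does not apply when several small overlaps determine the coordinates only in combination.

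Zha and Zhang [14] and Gortler, Gotsman, Liu and Thurston [6] identified correctness of the null space with affine rigidity. As observed in [6], this connects the problem to scene analysis, where Whiteley's picture theorem [11] gives a combinatorial answer for points that are generic in $\mathbb R^d$. A closely related partition formula and a polynomial-time algorithm appear in coding theory [2]. A variant in [1] enlarges spans of generic points by members of a flag. Dewar, Liwski, Lundqvist and Mohammadi [4] recently gave another proof of Whiteley's theorem and treated a special family of sparse paving matroids. These results do not cover general branches. Indeed, for points generic in $\mathbb R^d$, a subset of dimension less than $d$ is affinely independent and contributes nothing to the alignment matrix.

Here each $\tau_j$ is sampled from its own affine subspace, of any dimension. Our main result, Theorem 3.1, bounds the nullity by a maximum over chains of partitions of the subsets. The bound holds for any number of branches in any directions. It is an equality when the subspaces are nested, for instance for a solid region with a planar sheet and a line in that sheet. To our knowledge, the equality is new already for one proper subspace together with $\mathbb R^d$. Theorem 4.1 shows that, for every non-nested family of rational subspaces that includes $\mathbb R^d$, an efficient exact test would solve Edmonds' problem.

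Section 2 describes the algorithm and the sampling model. Section 3 proves the formula and its consequences, including an extension of the theorem of Ye and Zhi. Section 4 treats complexity. Examples are in Section 5 and final remarks in Section 6.

**NOTATION.** We write $[n]=\{1,\dots,n\}$, and $e$ is an all-ones column vector. The null space and column space of a matrix $M$ are $\operatorname{null}(M)$ and $\operatorname{span}(M)$. Entries of vectors in $\mathbb R^{d+1}$ are numbered $0,\dots,d$. A *flat* is a nonempty affine subspace. The dimension of a point set is that of its affine hull, with $\dim\emptyset=-1$.

## 2. ALIGNMENT ALGORITHM

Let $J_1,\dots,J_s$ be nonempty sets with union $[N]$, and put

$$N_i=|J_i|,\qquad I_j=\{i:j\in J_i\}.$$

The sets $\mathbf T_i=\{\tau_j:j\in J_i\}$ form a *covering* of $\mathbf T=\{\tau_1,\dots,\tau_N\}$. Points are identified by their indices, so unions and intersections refer to the index sets. Let $T_i$ and $T$ be the matrices with these points as columns. Let $E_i$ consist of the columns of the $N\times N$ identity matrix indexed by $J_i$.

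**Algorithm 2.1** (Alignment [12, 15])

1. Compute local coordinates $S_i\in\mathbb R^{d\times N_i}$ for the points indexed by $J_i$.
2. Let $Q_i$ be the orthogonal projection with null space $\operatorname{span}[e,S_i^T]$.
3. Form $\Psi=\sum_i\Psi_i$, where $\Psi_i=E_iQ_iE_i^T$.
4. Obtain global coordinates from the eigenvectors for the $d+1$ smallest eigenvalues of $\Psi$.

Write $\Phi=\sum_i\Phi_i$ for the matrix obtained with $T_i$ in place of $S_i$. Exact local coordinates give $\Psi=\Phi$. Since each $\Phi_i$ is positive semidefinite,

$$\operatorname{null}(\Phi)=\{z\in\mathbb R^N:\ \text{on each }J_i,\ z_j\text{ is an affine function of }\tau_j\}.\tag{1}$$

This space contains $\operatorname{span}[e,T^T]$, whose dimension is $\dim\mathbf T+1$. We say that the covering *recovers* $T$ if the two spaces are equal.

In [13], two sets $\mathbf U,\mathbf U'$ are *fully overlapped* if $\dim(\mathbf U\cap\mathbf U')=\min\{\dim\mathbf U,\dim\mathbf U'\}$. A covering is fully overlapped if it can be reduced to one set by repeatedly uniting two such sets. The main theorem of [13] says that a fully overlapped covering recovers $T$.

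**Definition 2.1**
Fix flats $A_1,\dots,A_N\subset\mathbb R^d$, put $d_j=\dim A_j$, and require $\tau_j\in A_j$. A statement holds for *generic* $T$ if it holds outside a proper algebraic subset of $A_1\times\dots\times A_N$. The flats are *nested* if any two are comparable under inclusion.

A generic statement holds with probability one under any distribution with a density on this product. A point in the full-dimensional part of the manifold has $A_j=\mathbb R^d$, and we call it *free*. A point in a branch has the flat of that branch. Any fixed configuration is included by taking $A_j=\{\tau_j\}$.

## 3. NULL SPACE OF ALIGNMENT MATRIX

We first define the count.

**Definition 3.1**
A *chain* is a sequence $\Pi=(\pi_0,\dots,\pi_d)$ of partitions of $[s]$ in which $\pi_k$ refines or equals $\pi_{k-1}$. Let $n_j$ be the number of blocks of $\pi_{d_j}$ that meet $I_j$. Set

$$g(\Pi)=\sum_{k=0}^d|\pi_k|-\sum_{j=1}^N(n_j-1),\qquad \mu=\max_\Pi g(\Pi),\qquad \delta=\sum_{i=1}^s(d-\dim\mathbf T_i).$$

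The number $\mu$ depends only on $d$, the index sets and the dimensions $d_j$.

**Definition 3.2**
The covering is *jointly overlapped* if every chain satisfies

$$\sum_{j=1}^N(n_j-1)+\delta\ \ge\ \sum_{k=0}^d|\pi_k|-\dim\mathbf T-1.$$

Equivalently, $\mu-\delta\le\dim\mathbf T+1$.

For $p=(p_1,\dots,p_N)$ with $p_j\in\mathbb R^{d+1}$, define

$$\mathcal K(p)=\{(a_1,\dots,a_s)\in(\mathbb R^{d+1})^s:\ a_i^Tp_j=a_{i'}^Tp_j\text{ for all }j\text{ and all }i,i'\in I_j\}.$$

This is the null space of a matrix that depends linearly on $p$. Its dimension is unchanged if the $p_j$ are multiplied by nonzero scalars or by a common invertible matrix.

**Lemma 3.1**
If $p_j=(1,\tau_j^T)^T$ for all $j$, then $\dim\operatorname{null}(\Phi)=\dim\mathcal K(p)-\delta$.

**Proof:** Map $a\in\mathcal K(p)$ to the vector $z$ with $z_j=a_i^Tp_j$ for $i\in I_j$. By (1), the image is $\operatorname{null}(\Phi)$. The kernel consists of those $a$ for which each $a_i$ is orthogonal to all $p_j$ with $j\in J_i$. These $p_j$ span a space of dimension $\dim\mathbf T_i+1$, so the kernel has dimension $\delta$. ∎

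Let $F_k\subset\mathbb R^{d+1}$ consist of the vectors whose entries $k+1,\dots,d$ vanish. The next lemma is the main step. Differentiating generic constraints and pairing the result with a linear dependency is a familiar device in rigidity theory; compare [3]. We use it to show that dependencies can be multiplied by solutions, one coordinate at a time, until they decompose to zero.

**Lemma 3.2**
The minimum of $\dim\mathcal K(p)$ over $p\in F_{d_1}\times\dots\times F_{d_N}$ is $\mu$.

**Proof:** *Step 1: the lower bound.* Fix a chain $\Pi$. Let $\mathcal V_\Pi$ be the space of tuples $(a_1,\dots,a_s)$ such that, for each $k$, the entry $a_{ik}$ depends only on the block of $\pi_k$ containing $i$. Its dimension is $\sum_k|\pi_k|$. For $a\in\mathcal V_\Pi$, $B\in\pi_l$ and $k\le l$, write $a_{Bk}$ for the common value of $a_{ik}$ over $i\in B$.

Call $(j,B)$ an *incidence* if $B\in\pi_{d_j}$ meets $I_j$. Then $\mathcal K(p)\cap\mathcal V_\Pi$ is isomorphic to the space of $(a,z)\in\mathcal V_\Pi\times\mathbb R^N$ satisfying

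$$\sum_{l=0}^{d_j}a_{Bl}\,p_{jl}-z_j=0\qquad\text{for every incidence }(j,B).\tag{2}$$

There are $\sum_k|\pi_k|+N$ unknowns and $\sum_jn_j$ equations. Hence

$$\dim(\mathcal K(p)\cap\mathcal V_\Pi)=g(\Pi)+\dim\Omega,\tag{3}$$

where $\Omega$ is the space of linear dependencies among the equations (2). Explicitly, $\Omega$ consists of the families $\omega=(\omega_{jB})$, indexed by incidences, such that

$$\sum_B\omega_{jB}=0\qquad(j\in[N]),\tag{4}$$

$$\sum_{j:\,d_j\ge l}p_{jl}\sum_{B\subset G}\omega_{jB}=0\qquad(0\le l\le d,\ G\in\pi_l).\tag{5}$$

By (3), $\dim\mathcal K(p)\ge\mu$ for every $p$ in the product.

*Step 2: choice of a chain.* Now regard the entries $p_{jk}$ with $k\le d_j$ as indeterminates. Take all spaces over the field $\mathbb F$ of real rational functions in them. The dimension of $\mathcal K=\mathcal K(p)$ over $\mathbb F$ is the minimum in the statement, and (3)–(5) remain valid over $\mathbb F$.

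Put $i$ and $i'$ in the same block of $\pi_k$ when

$$a_{il}=a_{i'l}\qquad\text{for all }a\in\mathcal K\text{ and all }l\le k.$$

This defines a chain with $\mathcal K\subset\mathcal V_\Pi$. By (3), it suffices to prove that $\Omega=0$ for this chain.

*Step 3: differentiation.* Let $a\in\mathcal K$, with corresponding vector $z$, and let $\omega\in\Omega$. Fix $j$ and $k\le d_j$, and apply $\partial=\partial/\partial p_{jk}$ to all the equations (2). The result is the left side of (2) evaluated at $(\partial a,\partial z)$, plus the extra term $a_{Bk}$ at each incidence $(j,B)$ of the fixed point $j$. The pair $(\partial a,\partial z)$ lies in $\mathcal V_\Pi\times\mathbb F^N$, so its contribution vanishes when the equations are summed with weights $\omega$. Therefore

$$\sum_B a_{Bk}\,\omega_{jB}=0\qquad(a\in\mathcal K,\ \omega\in\Omega,\ k\le d_j).\tag{6}$$

*Step 4: decomposition.* Put $\pi_{-1}=\{[s]\}$. For $-1\le k\le d$ and $C\in\pi_k$, let $\Omega_k(C)$ consist of those $\omega\in\Omega$ supported on incidences $(j,B)$ with $d_j>k$ and $B\subset C$. Thus $\Omega_{-1}([s])=\Omega$, while every $\Omega_d(C)$ is zero. It remains to prove that

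$$\Omega_{k-1}(C)\subset\sum_{C'\in\pi_k,\ C'\subset C}\Omega_k(C')\qquad(0\le k\le d,\ C\in\pi_{k-1}).\tag{7}$$

Take $\omega\in\Omega_{k-1}(C)$ and $a\in\mathcal K$. Define $\omega'_{jB}=a_{Bk}\omega_{jB}$ when $d_j\ge k$, and $\omega'_{jB}=0$ otherwise. Then $\omega'\in\Omega_{k-1}(C)$, for the following reasons.

- Equation (4) for $\omega'$ follows from (6).
- If $l\ge k$, then $a_{Bk}$ has the same value for all $B\subset G$ in (5). So (5) for $\omega'$ is a multiple of (5) for $\omega$.
- If $l<k$, then $G$ either contains $C$ or is disjoint from it. Each inner sum in (5) for $\omega'$ is accordingly the full sum $\sum_B\omega'_{jB}=0$, or a sum of zero terms.

Let $C',C''$ be distinct blocks of $\pi_k$ inside $C$. The entries numbered below $k$ of every solution are constant on $C$. By the definition of $\pi_k$, some $a\in\mathcal K$ therefore has $a_{C'k}\ne a_{C''k}$. By what we just proved, multiplication of $\omega_{jB}$ by

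$$\frac{a_{Bk}-a_{C''k}}{a_{C'k}-a_{C''k}}$$

preserves $\Omega_{k-1}(C)$. It fixes the entries with $B\subset C'$ and annihilates those with $B\subset C''$.

Apply such a multiplication for each $C''\ne C'$. It follows that the part of $\omega$ supported on blocks $B\subset C'$ belongs to $\Omega$. In this part, a point with $d_j=k$ has at most one nonzero entry, namely $\omega_{jC'}$, and (4) forces that entry to vanish. So this part lies in $\Omega_k(C')$. Summing over $C'$ proves (7). Hence $\Omega=0$ and $\dim\mathcal K=g(\Pi)\le\mu$. ∎

Arbitrary subspaces are handled by a standard degeneration to a flag.

**Lemma 3.3**
Let $L_j\subset\mathbb R^{d+1}$ be any linear subspaces with $\dim L_j=d_j+1$. Then $\dim\mathcal K(p)\le\mu$ for some $p\in L_1\times\dots\times L_N$.

**Proof:** After applying a generic invertible matrix, we may assume that projection onto the entries $0,\dots,d_j$ is an isomorphism on $L_j$ for every $j$. By Lemma 3.2, choose $q_j\in F_{d_j}$ with $\dim\mathcal K(q)=\mu$.

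For $\varepsilon>0$, let $p_j(\varepsilon)\in L_j$ have entries $\varepsilon^{-k}q_{jk}$ for $k\le d_j$. Its other entries are $O(\varepsilon^{-d_j})$ as $\varepsilon\to0$. Consequently

$$\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^d)\,p_j(\varepsilon)\longrightarrow q_j.$$

A sufficiently small perturbation cannot lower the rank of a matrix. Thus $\dim\mathcal K(p(\varepsilon))\le\mu$ for small $\varepsilon$. ∎

**Theorem 3.1**
The following statements hold for every covering and for generic $T$.

(i) For arbitrary flats, $\dim\operatorname{null}(\Phi)\le\mu-\delta$. In particular, a jointly overlapped covering recovers $T$.

(ii) If the flats are nested, then

$$\dim\operatorname{null}(\Phi)=\max_\Pi\Big\{\sum_{k=0}^d|\pi_k|-\sum_{j=1}^N(n_j-1)\Big\}-\sum_{i=1}^s(d-\dim\mathbf T_i).\tag{8}$$

In particular, $\operatorname{null}(\Phi)=\operatorname{span}[e,T^T]$ if and only if the covering is jointly overlapped.

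**Proof:** Let $L_j$ be the span of the vectors $(1,\tau^T)^T$ with $\tau\in A_j$. Let $\kappa$ be the minimum of $\dim\mathcal K(p)$ over $\prod_jL_j$. It is attained on a dense open set, and hence at a tuple with all $p_{j0}\ne0$. After rescaling, this tuple comes from some $T\in\prod_jA_j$. A largest nonzero minor at this $T$ of the matrix defining $\mathcal K$ is a nonzero polynomial on $\prod_jA_j$. Lemma 3.1 therefore gives $\dim\operatorname{null}(\Phi)=\kappa-\delta$ for generic $T$.

By Lemma 3.3, $\kappa\le\mu$. If the flats are nested, one invertible matrix maps every $L_j$ onto $F_{d_j}$, and Lemma 3.2 gives $\kappa=\mu$. Finally, recovery is equivalent to $\dim\operatorname{null}(\Phi)\le\dim\mathbf T+1$. ∎

We shall use the rank form of Rado's theorem [10]: for subspaces $R_1,\dots,R_n$ of a real vector space,

$$\max_{v_l\in R_l}\operatorname{rank}(v_1,\dots,v_n)=\min_{B\subset[n]}\Big\{\dim\sum_{l\in B}R_l+n-|B|\Big\}.\tag{9}$$

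**Remark 3.1**
For nested flats and generic $T$, (9) gives

$$\dim\mathbf T_i=\min_{-1\le k\le d}\big(k+|\{j\in J_i:d_j>k\}|\big),\tag{10}$$

and likewise for $\mathbf T$. Thus (8) is entirely combinatorial. If all points are free, the maximum is attained with $\pi_0=\dots=\pi_d$, and (8) becomes a partition form of Whiteley's theorem. Example 5.2 shows that one partition is not enough in mixed dimensions.

Theorem 3.1 can also be applied in stages. Call a subcollection *mergeable* if it is jointly overlapped as a covering of its union, or if it consists of two sets with

$$\dim\mathbf U+\dim\mathbf U'=\dim(\mathbf U\cup\mathbf U')+\dim(\mathbf U\cap\mathbf U').\tag{11}$$

**Corollary 3.1**
Let the flats be arbitrary and $T$ generic. If the covering can be reduced to one set by repeatedly replacing a mergeable subcollection by its union, then it recovers $T$.

**Proof:** Only finitely many subcollections can occur, so a generic $T$ satisfies Theorem 3.1 for all of them. Thus a jointly overlapped subcollection recovers its union. For two sets, $\dim\mathcal K=2(d+1)-\dim(\mathbf U\cap\mathbf U')-1$. Lemma 3.1 then shows that a pair satisfying (11) also recovers its union. By (1), no replacement changes $\operatorname{null}(\Phi)$. A covering by one set recovers $T$. ∎

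A fully overlapped pair satisfies (11), since the intersection spans the affine hull of one of the two sets. Taking $A_j=\{\tau_j\}$ shows that Corollary 3.1 contains [13, Theorem 3.1]. Examples 5.1 and 5.3 show that it is strictly stronger.

The next consequence involves only splits into two groups. It is modelled on the classical fact that a $2k$-edge-connected graph has $k$ edge-disjoint spanning trees. Put $h_i=\max_{j\in J_i}d_j$ and $h(B)=\max_{i\in B}h_i$.

**Corollary 3.2**
Let the flats be arbitrary and $T$ generic, with $\dim\mathbf T_i=h_i$ for every $i$. Suppose that, for each split of $[s]$ into nonempty parts $B,B'$, at least $2(k+1)$ points with $d_j=k$ belong to sets on both sides, where $k=\min\{h(B),h(B')\}$. Then the covering recovers $T$.

**Proof:** Fix a chain and consider the pairs $(k,B)$ with $B\in\pi_k$. The number of pairs with $h(B)<k$ is at most $\sum_k|\{i:h_i<k\}|=\delta$.

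Call $(l,C)$ *terminal* if $h(C)=l$. If $h(B)\ge k$, then $B$ contains the block of a terminal pair at level $l=h(B)$. A block at level $l$ lies in exactly one block at each level $0,\dots,l$. Hence

$$\sum_k|\pi_k|\le\delta+\sum_{(l,C)\text{ terminal}}(l+1).$$

Choose $i^*$ with $h_{i^*}$ largest. Exactly one terminal pair has $i^*$ in its block, and it contributes $h_{i^*}+1\le\dim\mathbf T+1$. For any other terminal pair $(l,C)$, the hypothesis supplies $2(l+1)$ points with $d_j=l$ for which $I_j$ meets both $C$ and its complement. A point can occur in this way only if $n_j\ge2$, and then at most $n_j\le2(n_j-1)$ times. The other terminal pairs thus contribute at most $\sum_j(n_j-1)$. The covering is jointly overlapped, and Theorem 3.1 applies. ∎

On a lower-dimensional set, the last $d-\dim\mathbf T_i$ computed coordinates may be meaningless. Ye and Zhi analyzed this effect for two sets [13, Theorem 3.2]. For any number of sets, suppose that $e$ and the first $\dim\mathbf T_i$ columns of $S_i^T$ span $\operatorname{span}[e,T_i^T]$. Call the remaining columns of $S_i^T$ *spurious*.

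**Theorem 3.2**
Let $c_i=\max\{N_i-d-1,0\}$. For any $T$ and generic values of the spurious columns,

$$\dim\operatorname{null}(\Psi)=\max_{B\subset[s]}\Big\{\dim\operatorname{null}\Big(\sum_{i\in B}\Phi_i\Big)-\sum_{i\notin B}c_i\Big\}.\tag{12}$$

Moreover, $\operatorname{null}(\Psi)=\operatorname{span}[e,T^T]$ if and only if this number is $\dim\mathbf T+1$.

**Proof:** Let $R_i$ be the range of $\Phi_i$, of dimension $N_i-\dim\mathbf T_i-1\ge c_i$. Consider the spurious columns for which every $[e,S_i^T]$ has rank $\min\{N_i,d+1\}$. They form the complement of a proper algebraic set, and $\Psi$ is a rational function there.

The range $R_i'$ of $\Psi_i$ is then a $c_i$-dimensional subspace of $R_i$. Every such subspace occurs: its orthogonal complement in $R_i$ has dimension at most $d-\dim\mathbf T_i$, so the spurious columns, embedded by $E_i$, can be chosen to span it. Since $\operatorname{rank}\Psi=\dim\sum_iR_i'$, the generic rank is the largest rank obtained by choosing $c_i$ vectors from each $R_i$.

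Apply (9) with $c_i$ copies of $R_i$. A minimizing set may be taken to contain all or none of the copies of each subspace. Thus

$$\operatorname{rank}\Psi=\min_{B\subset[s]}\Big\{\operatorname{rank}\sum_{i\in B}\Phi_i+\sum_{i\notin B}c_i\Big\},$$

which is (12). The last assertion follows from $\operatorname{span}[e,T^T]\subset\operatorname{null}(\Psi)$. ∎

**Remark 3.2**
For nested flats and generic $T$, each nullity on the right of (12) is given by (8) for the subcollection $B$, plus the number of points it leaves uncovered. For $B=\emptyset$ the nullity is $N$. So (12) is also combinatorial.

## 4. COMPLEXITY OF ALIGNMENT WITH SEVERAL BRANCHES

We now ask whether an efficient exact criterion can exist without nestedness. Fix a finite family $\mathcal A$ of flats in $\mathbb R^d$, defined over $\mathbb Q$, with $\mathbb R^d\in\mathcal A$. The *recovery problem for $\mathcal A$* takes as input the index sets $J_i$ and a choice of $A_j\in\mathcal A$ for each $j$. It asks whether the covering recovers generic $T$.

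*Edmonds' problem* [5] asks, for square integer matrices $D_1,\dots,D_q$, whether $\det(\sum_l\lambda_lD_l)$ is a nonzero polynomial. No deterministic polynomial-time algorithm for it is known, and one would imply new circuit lower bounds [8].

We use the following result of Ivanyos, Qiao and Subrahmanyam [7, Theorem 1.5]. Given square rational matrices $M_1,\dots,M_r$, one can compute in deterministic polynomial time the maximum, over rational subspaces $\mathcal V$, of

$$\dim\mathcal V-\dim\sum_lM_l\mathcal V.\tag{13}$$

Rectangular matrices are handled by padding: a zero row leaves the maximum unchanged, and a zero column increases it by one. This algorithm was applied to fully generic points in [2].

**Theorem 4.1**
(i) The number $\mu$ is computable in deterministic time polynomial in $N$, $s$ and $d$. If $\mathcal A$ is nested, its recovery problem is solvable in deterministic polynomial time.

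(ii) If $\mathcal A$ is not nested, its recovery problem and Edmonds' problem are equivalent under polynomial-time Turing reductions.

**Proof:** (i) Choose $i_j\in I_j$ for each $j$. Let $M(p)$ map $a$ to the vector with entries $(a_i-a_{i_j})^Tp_j$, for $j\in[N]$ and $i\in I_j$. Its null space is $\mathcal K(p)$. For $p_j\in F_{d_j}$, write $M(p)=\sum_j\sum_{k\le d_j}p_{jk}M_{jk}$, and consider (13) for the matrices $M_{jk}$.

For every $\mathcal V$, the quantity (13) is at most the nullity of every $M(p)$. By Lemma 3.2 it is at most $\mu$. Conversely, let $a\in\mathcal V_\Pi$ and $k\le d_j$. The vector $M_{jk}a$ is supported on the rows belonging to $j$. Its entries there depend only on the block of $i$ in $\pi_{d_j}$, and vanish on the block of $i_j$. For fixed $j$, these vectors span a space of dimension at most $n_j-1$. So (13) is at least $g(\Pi)$ for $\mathcal V=\mathcal V_\Pi$, and its maximum is $\mu$. The second assertion follows from (8) and (10).

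(ii) By Lemma 3.1, recovery is decided by the generic ranks of matrices that are linear in the vectors $p_j\in L_j$. An $n\times n'$ symbolic matrix $M$ has rank at least $r\le\min\{n,n'\}$ exactly when

$$\begin{bmatrix}M&M'\\M''&0\end{bmatrix}$$

is nonsingular, where $M'$ and $M''$ consist of new indeterminates and have sizes $n\times(n-r)$ and $(n'-r)\times n'$. Thus recovery reduces to Edmonds' problem.

The converse has three steps. It follows the classical idea, due to von Staudt, of encoding arithmetic by incidences.

*Step 1: scaling systems.* A *scaling system* has unknowns $\xi_1,\xi_2,\dots$, a constant $\xi_0=0$, and nonempty lists of index pairs. Each list has its own generic parameter $\lambda$. It requires $\xi_\beta-\lambda\xi_\alpha$ to have the same value for all its pairs $(\alpha,\beta)$. A list containing $(0,0)$ therefore multiplies any number of unknowns by one parameter.

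We can also impose

$$\xi_\beta-\xi_\alpha=\xi_{\beta'}-\xi_{\alpha'}.\tag{14}$$

Use two new lists to describe the maps $\phi(\xi)=\lambda\xi$ and $\psi(\xi)=\lambda'\xi+c$, where $c$ is the unspecified common value of the second list. With six new unknowns for the intermediate and final values, require

$$\phi(\psi(\xi_\alpha))=\psi(\phi(\xi_\beta)),\qquad \phi(\psi(\xi_{\alpha'}))=\psi(\phi(\xi_{\beta'})).$$

These equations say that

$$\lambda\lambda'(\xi_\beta-\xi_\alpha)=(\lambda-1)c=\lambda\lambda'(\xi_{\beta'}-\xi_{\alpha'}).$$

For generic $\lambda,\lambda'$ they are solvable exactly when (14) holds, and then $c$ and the new unknowns are uniquely determined.

Using $\xi_0$, equation (14) expresses addition, subtraction and equality. Integer multiples are obtained by binary expansion. We can thus form the vectors $D_lv$ from a vector $v$ of unknowns, multiply $D_lv$ by $\lambda_l$ with one list, and require $\sum_l\lambda_lD_lv=0$. The resulting system has polynomial size. For generic parameters, its solution space is isomorphic to $\operatorname{null}(\sum_l\lambda_lD_l)$.

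*Step 2: line systems.* A *line system* has two groups of unknowns $\xi_\alpha$ and $\eta_\beta$, with $\xi_0=\eta_0=0$. Each list has its own generic slope $t$ and requires $\eta_\beta-t\xi_\alpha$ to be constant over its pairs.

Replace each scaling list $\{(\alpha_\nu,\beta_\nu)\}_\nu$ by the two lists $\{(\alpha_\nu,\gamma_\nu)\}_\nu$ and $\{(\beta_\nu,\gamma_\nu)\}_\nu$, with slopes $t$ and $t'$. Here $\gamma_1=0$, and the other $\gamma_\nu$ index new unknowns. The conditions become

$$\eta_{\gamma_\nu}=t(\xi_{\alpha_\nu}-\xi_{\alpha_1})=t'(\xi_{\beta_\nu}-\xi_{\beta_1}).$$

They determine the new unknowns and impose the scaling condition with $\lambda=t/t'$. So the line system has only the zero solution for generic slopes exactly when $\det(\sum_l\lambda_lD_l)\not\equiv0$.

*Step 3: the covering.* Choose incomparable flats $A,A'\in\mathcal A$. Identify $\mathbb R^{d+1}$ with the affine functions on $\mathbb R^d$. Let $W$ and $W'$ be the spaces of functions vanishing on $A$ and $A'$. Neither contains the other, so $w_0=\dim(W\cap W')$ is smaller than both $w=\dim W$ and $w'=\dim W'$.

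Create a base set $\mathbf O=\mathbf X_0=\mathbf Y_0$, a set $\mathbf X_\alpha$ for each unknown $\xi_\alpha$, and a set $\mathbf Y_\beta$ for each unknown $\eta_\beta$. Create also a set $\mathbf Z_{\alpha\beta}$ for each pair occurring in a list. Put the following points into these sets, using new points each time.

(a) Each set has $d+1$ free points belonging to it alone.

(b) All sets share $w_0$ free points.

(c) All the $\mathbf X_\alpha$ share $w-w_0-1$ free points. All the $\mathbf Y_\beta$ share $w'-w_0-1$ free points.

(d) Each pair $\{\mathbf X_\alpha,\mathbf O\}$ with $\alpha\ne0$, and each pair $\{\mathbf Z_{\alpha\beta},\mathbf Y_\beta\}$, shares $d+1$ points of $A$. Each pair $\{\mathbf Y_\beta,\mathbf O\}$ with $\beta\ne0$, and each pair $\{\mathbf Z_{\alpha\beta},\mathbf X_\alpha\}$, shares $d+1$ points of $A'$.

(e) For each list, the sets $\mathbf Z_{\alpha\beta}$ of that list share one free point $\sigma$.

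By (a), generically $\delta=0$ and $\dim\mathbf T=d$. The tuples with all $a_i$ equal form a $(d+1)$-dimensional subspace of $\mathcal K$. Hence recovery holds exactly when the only $a\in\mathcal K$ with $a_{\mathbf O}=0$ is zero.

Vanishing at a generic free point lowers the dimension of any given nonzero space of affine functions by one. The space $H$ of functions vanishing at the points (b) therefore satisfies

$$H\cap W\cap W'=0,\qquad \dim(H\cap W)=w-w_0,\qquad\dim(H\cap W')=w'-w_0.$$

The two groups of points (c) cut the last two spaces down to lines $\mathbb Ru$ and $\mathbb Ru'$. The functions $u,u'$ are linearly independent. Each group of points (d) affinely spans its flat. When $a_{\mathbf O}=0$, the conditions from (b)–(d) are thus equivalent to

$$a_{\mathbf X_\alpha}=\xi_\alpha u,\qquad a_{\mathbf Y_\beta}=\eta_\beta u',\qquad a_{\mathbf Z_{\alpha\beta}}=\xi_\alpha u+\eta_\beta u'$$

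for scalars $\xi_\alpha,\eta_\beta$ with $\xi_0=\eta_0=0$. For the third equation, note that the difference of its two sides must lie in $H\cap W\cap W'$.

A point $\sigma$ in (e) now imposes the condition of its list with slope $t=-u(\sigma)/u'(\sigma)$. This rational function is nonconstant, so its values fill an interval. Different lists use different points, so generic choices in (e) give generic slopes.

We have shown that, for a dense set of $T$, recovery is equivalent to $\det(\sum_l\lambda_lD_l)\not\equiv0$. This set meets the open set on which all relevant ranks take their generic values, which completes the reduction. ∎

## 5. EXAMPLES

In the first example a branch makes recovery possible, although no two sets are fully overlapped.

**Example 5.1**
Let $d=2$ and

$$J_1=\{1,2,5,6\},\quad J_2=\{1,2,3,4,7\},\quad J_3=\{3,4,5,8\},\quad J_4=\{6,7,8\}.$$

Sample $\tau_6,\tau_7,\tau_8$ from a line and let the other points be free. The four sets have dimensions $2,2,2,1$, so $\delta=1$. Any two of the first three share at most two points, and each meets the fourth in one point. No pair is fully overlapped, so the theorem of [13] does not apply.

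To maximize $g$, we may take $\pi_0=\pi_1$ and $\{4\}\in\pi_2$. Suppose that $\pi_2$ divides $\{1,2,3\}$ into $b$ blocks. For $b=1,2,3$, the free points contribute at least $0,3,5$ to $\sum_j(n_j-1)$. In the same three cases,

$$2|\pi_1|-\sum_{j=6}^8(n_j-1)\le\max\{2b-1,\ b+1\}=2,\ 3,\ 5,$$

where the two terms of the maximum correspond to $\{4\}\in\pi_1$ and $\{4\}\notin\pi_1$. Adding $|\pi_2|=b+1$ gives $g\le4,3,4$. Hence $\mu-\delta\le3$, and the covering recovers $T$.

If all eight points were free, we would have $\delta=0$. The chain of partitions into singletons gives $g=12-8=4$, so recovery would fail.

A branch can also destroy recovery.

**Example 5.2**
Let $d=2$ and

$$J_1=\{1,2,5,6\},\quad J_2=\{1,2,3,4,7\},\quad J_3=\{3,4,5,6\}.$$

Sample $\tau_1,\dots,\tau_4$ from one line and let the other points be free, so that $\delta=0$. Chains with $\pi_0=\pi_1=\pi_2$ give $g=3,2,3$ for one, two and three blocks. A count with one partition would therefore predict recovery. However,

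$$\pi_0=\pi_1=\{\{1,2,3\}\},\qquad\pi_2=\{\{1,3\},\{2\}\}$$

gives $g=4$, and recovery fails.

Now sample $\tau_3,\tau_4$ from a second line instead. This changes neither $\mu$ nor $\delta$. For $a\in\mathcal K$, the functions $a_1-a_2$, $a_2-a_3$ and $a_3-a_1$ vanish on the lines $\tau_1\tau_2$, $\tau_3\tau_4$ and $\tau_5\tau_6$, respectively. The equations of these lines are generically linearly independent, and the three differences sum to zero. So all three vanish and recovery holds. The inequality in Theorem 3.1(i) can thus be strict without nestedness.

**Example 5.3**
Let $d\ge2$. Take $2d+3$ sets, with one free point shared by each pair. Add any number of branches in arbitrary directions. A branch of dimension $k$, where $1\le k<d$, is a new set of $2k+2$ points sampled from its flat. Place these points also in $2k+2$ different original sets, one in each.

A split that separates the original sets has at least $2d+2$ shared free points. Any other split has only branches on one side, and one of largest dimension $k$ supplies $2k+2$ shared points with $d_j=k$. Corollary 3.2 gives recovery, although no two sets share more than one point.

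## 6. CONCLUSION

For generic samples from nested flats, formula (8) determines the nullity of the alignment matrix, and joint overlap is exactly the condition for recovering the global coordinates. For arbitrary flats, the same count gives an upper bound and a sufficient condition. Its recursive form contains the full overlap theorem of Ye and Zhi.

We do not give an exact combinatorial criterion for non-nested flats. By Theorem 4.1, one that could be tested in deterministic polynomial time would solve Edmonds' problem, even for two lines in a planar region. Our results concern exact null spaces. The size of the smallest nonzero eigenvalue under joint overlap, which governs sensitivity to noise, is not addressed here.
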